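# Post-infection vaccine efficacy from small, heterogeneous study sites under homogeneity on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccine efficacy against a post-infection outcome is defined among participants who would be infected in every arm of a trial. Trangucci, Chen and Zelner identified it without monotonicity and under non-differential misclassification. They assume that, within each principal stratum, a baseline covariate and the outcome are distributed identically at every study site. We let each site have its own distributions and its own efficacy. We assume that sites are sampled from a population, that their deviations average to zero given their attack rates, and that the covariate distinguishes the strata whose infection status depends on treatment. The efficacy is then determined by a coefficient in a linear instrumental variable equation, whose instruments are the test results of other participants at the same site.

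What can be learned is governed by the *order* $k$ of the site population. Sites of $k+1$ participants identify the efficacy, and generically three participants suffice in two- and three-arm trials. Given known bounds on incidence, error rates and the coefficients, we construct a confidence interval with finite-sample coverage for arbitrary site sizes. For nondegenerate site populations and enough covariate levels (two, for two arms), its worst-case expected length is optimal up to constants. That length is of order $(1+\mathcal N)^{-1/2}$, where $\mathcal N$ is the expected number of sites with more than $k$ infections. For a fixed enrollment, the best rate is attained when each site expects on the order of one infection.

*Keywords:* principal stratification, multisite trials, instrumental variables, minimax rate, trial design

## 1 Introduction

A vaccine can prevent severe illness by preventing infection or by making infection milder. Principal stratification (Frangakis and Rubin 2002) isolates the second effect by comparing outcomes among participants who would be infected under any treatment. Randomization alone does not identify this effect (Hudgens and Halloran 2006). Analyses of post-infection outcomes therefore add assumptions, usually including monotonicity, which says that vaccination never causes an infection. See Codi et al. (2026) for a recent treatment.

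Trangucci, Chen and Zelner (2022), henceforth TCZ, showed that multi-center trials can do without monotonicity, even when infection and outcome are misclassified. Their argument rests on two assumptions. Within each principal stratum, a baseline covariate has the same distribution at every site (covariate homogeneity), and so do the potential outcomes given that covariate (causal homogeneity). Jiang, Ding and Geng (2016) and Wu and Mao (2025) also rely on exact invariance across studies.

Real sites differ in whom they recruit and in the care they provide, and they are small when measured in cases. The trial of Polack et al. (2020) had 152 sites and 170 primary endpoint cases. TCZ introduce random site effects for sensitivity analysis, but their theorem does not cover those models. They also observe that adding sites both helps and hurts precision, and leave the trade-off unresolved. We ask whether the effect is still identified when sites are heterogeneous, how precisely it can be estimated, and how many sites a trial should have.

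We answer these questions under *homogeneity on average*. Site deviations may be large, but they must average to zero among sites with the same attack rates. We keep non-differential misclassification, and we require the covariate to distinguish the strata whose infection status depends on treatment. There are three results.

1. **Identification.** The efficacy solves a linear moment equation. If the site population has order $k$ (Definition 2.2), sites of $k+1$ participants identify it (Theorem 2.6). The result of TCZ for the always-infected stratum, within a level of their adjustment covariates, is a case with $k=0$.
2. **Optimal precision.** Under known bounds on the parameters, one confidence interval has finite-sample coverage for every design (Theorem 3.1). For regular site populations and enough covariate levels, its worst-case expected length matches a lower bound for all valid intervals (Theorem 3.2). For bounded site sizes the match is uniform, however weak the identification.
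3. **Design.** Under the same conditions we find the exact site size that generically guarantees identification, and a rate-optimal division of participants among sites (Corollaries 3.3 and 3.4).

The closest work on heterogeneous sites is Yuan, Feller and Miratrix (2019), following Reardon and Raudenbush (2013) and Kolesár et al. (2015). The idea of replacing homogeneity by a condition on a population of sites comes from these papers. Yuan et al. assume monotonicity, so that each site's strata proportions are identified, and they report bias from estimating those proportions. Without monotonicity, even an infinitely large site does not reveal them.

Several tools are borrowed. Our estimating equation resembles a structural mean model (Robins 1994), with a nuisance term that acts as a proximal bridge (Miao, Geng and Tchetgen Tchetgen 2018). Instruments built from other members of a group go back to Angrist, Imbens and Krueger (1999). Van der Laan, Kallus and Bibaut (2025) develop their efficiency theory when the moment equation holds in every group. The order is a range condition in the sense of Severini and Tripathi (2006), and the lower bound uses the two-point method as in Donoho (1994) and Low (1997).

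## 2 Vaccine efficacy in trials with heterogeneous centers

Consider an influenza vaccine trial run at many clinics. Infection is assessed by an imperfect test, severe illness is reported with error, and a baseline antibody titer is recorded. The clinics differ in attack rates, titers and risk of severe illness.

### 2.1 Notation and assumptions

There are $m\ge2$ arms. We compare vaccine $z=2$ with placebo $z=1$. A participant has a covariate $A\in\{1,\dots,N_a\}$, binary potential infection states $S(z)$, and binary potential outcomes $Y(z)$. We code $Y(z)=0$ when $S(z)=0$. Any further adjustment covariates are held at a fixed level.

The principal stratum is $U=(S(1),\dots,S(m))$. We write $\mathbf 1$ for the always-infected stratum and $\mathbf 0$ for the never-infected stratum. The other $2^m-2$ strata form the set $\mathcal D$ of *discordant* strata.

A site consists of an observed descriptor $W\in\{1,\dots,N_w\}$ and an unobserved distribution $F$ of covariates, potential outcomes and their measurements. The descriptor might be the region or the circulating strain. We allow $N_w=1$, meaning that none is recorded.

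**Assumption 2.1 (Sampling and randomization).** The sites $(F_r,W_r)$, $r=1,\dots,N_r$, are i.i.d. Given the sites, site $r$ enrolls a fixed number $n_r$ of independent draws from $F_r$. Each participant is independently assigned a uniformly random arm $Z$, and $S=S(Z)$, $Y=Y(Z)$.

We observe each participant's site and $(W,Z,A,\tilde S,\tilde Y)$, where $\tilde S$ and $\tilde Y$ are binary measurements of $S$ and $Y$.

**Assumption 2.2 (Non-differential misclassification).** For unknown constants $f_S,f_Y$ and $\rho_S,\rho_Y\neq0$,
$$P(\tilde S=1\mid F,W,Z,U,A,Y)=f_S+\rho_SS,\qquad P(\tilde Y=1\mid F,W,Z,U,A,Y)=f_Y+\rho_YY .$$

Here $f$ is one minus specificity, and $\rho$ is sensitivity plus specificity minus one. The two errors may be dependent. Define the site-level random variables
$$\theta_u=F(U=u),\qquad p_z=F(S(z)=1),\qquad \psi_z=F(U=\mathbf 1,\,Y(z)=1).$$
We call $p=(p_1,\dots,p_m)$ the attack rates, and assume $E\psi_1>0$.

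**Definition 2.1 (Vaccine efficacy against the post-infection outcome).** $\mathrm{VE}_I=1-\gamma$, where $\gamma=E\psi_2/E\psi_1$.

This is the usual always-infected estimand in the population pooled over sites.

### 2.2 Incorporating study-site and covariate information

Let $V=(p,W)$.

**Assumption 2.3 (Homogeneity on average).** For each $u\in\mathcal D$ there are a probability vector $\mu_u$ and risks $\beta_{1u},\beta_{2u}\in[0,1]$ such that, for all $a$ and for $z=1,2$,
$$E[F(U=u,A=a)\mid V]=\mu_u(a)E[\theta_u\mid V],\qquad E[F(U=u,Y(z)=1)\mid V]=\beta_{zu}E[\theta_u\mid V].\tag{1}$$
In addition,
$$E[\psi_2\mid V]=\gamma\,E[\psi_1\mid V].\tag{2}$$

Equation (1) says that, within a discordant stratum, the covariate and the outcomes are each independent of $V$. Exact homogeneity requires independence from the site itself. Equation (2) says that efficacy does not vary systematically with $V$.

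The assumption holds, for example, in the random-effects models of TCZ when the site effects are independent of the strata proportions. It does not restrict the covariate among the always-infected or the never-infected. Nor does it restrict the placebo risk of the always-infected.

**Assumption 2.4 (Covariate relevance).** Let $\bar u$ be the mean of the entries of $u$. The $m\times N_a$ matrices $(u-\bar u\mathbf 1)\mu_u^{\mathsf T}$, for $u\in\mathcal D$ with $E\theta_u>0$, are linearly independent.

With two arms, this says that the participants protected by the vaccine and those harmed by it have different covariate distributions, unless one group is empty. A binary covariate can suffice. From now on, a *model* is a data-generating process satisfying Assumptions 2.1–2.4.

#### 2.2.1 Identifiability

Let $\eta=(\gamma',c,c_0)$, where $\gamma'$ and $c_0$ are scalars and $c$ is an $m\times N_a$ matrix whose columns sum to zero. Define a participant's residual by
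$$e(\eta)=m\{\mathbb 1(Z=2)-\gamma'\mathbb 1(Z=1)\}\tilde Y-m\,c_{Z,A}\tilde S-c_0 .$$

**Lemma 2.5 (Linear equation).** In every model there is a matrix $c$ with zero column sums such that
$$\rho_S\,u^{\mathsf T}c\,\mu_u=\rho_Y(\beta_{2u}-\gamma\beta_{1u})\quad\text{for all }u\in\mathcal D\text{ with }E\theta_u>0.\tag{3}$$
For any such $c$, the value $\eta^*=(\gamma,c,(1-\gamma)f_Y)$ satisfies $E[e(\eta^*)\mid V]=0$.

With two arms, the lemma describes a site-level equation:
$$\tilde y_2=\gamma\,\tilde y_1+\sum_a c_{2,a}\Delta_a+c_0+\text{error}.\tag{4}$$
Here $\tilde y_z$ is the site's rate of reported illness in arm $z$. The term $\Delta_a$ is its vaccine-minus-placebo difference in the probability of $\{\tilde S=1,A=a\}$. The always-infected, the never-infected and the false positives cancel from $\Delta_a$. These differences therefore account for the discordant strata, and the coefficient of $\tilde y_1$ is the always-infected risk ratio.

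Least squares need not recover $\gamma$ from (4), because site deviations enter both the regressors and the error. Functions of $V$ are valid instruments. The attack rates are unobserved, but a polynomial of degree $d$ in the test-positive rates has an unbiased estimate based on $d$ participants. Throughout, a *polynomial* is a polynomial in $p$ whose coefficients may depend on $W$.

**Definition 2.2 (Order).** The order $k$ is the least degree of a polynomial $g$ such that
$$E[g]=0,\qquad E[g\theta_u]=0\ \text{ for all }u\in\mathcal D,\qquad E[g\psi_1]\ne0 .$$
If there is no such polynomial, $k=\infty$.

Such a $g$ is a contrast between sites that balances the discordant strata but not illness among the always-infected.

**Theorem 2.6.** Suppose Assumptions 2.1–2.4 hold, the order $k$ is finite, and some site enrolls more than $k$ participants. Then $\mathrm{VE}_I$ is identifiable: every model with the same distribution of observed data has the same $\mathrm{VE}_I$.

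Specifically, label distinct participants at that site $0,\dots,k$. The linear equations
$$E\Big[\mathbb 1(W=w)\,e_0(\eta)\prod_{l=1}^d\mathbb 1(Z_l=z_l)\tilde S_l\Big]=0\qquad(0\le d\le k,\ \text{all }w,z_1,\dots,z_d)\tag{5}$$
have a solution, and every solution has $\gamma'=\gamma$.

**Proposition 2.7 (Examples).**

(a) Under the hypotheses of the main theorem of TCZ, with $\rho_Y\neq0$, regard each participant as a site and let $W$ be the participant's health center. Then Assumptions 2.3 and 2.4 hold and $k=0$.

(b) Suppose $N_w=1$ and $E[\psi_1\mid\theta]=b\theta_{\mathbf 1}$ for a constant $b>0$. If $\theta$ has any Dirichlet distribution, then $k\le m$.

(c) Suppose $N_w=1$, $E[\psi_1\mid\theta]=b\theta_{\mathbf 1}$ with $b>0$, and $m=2$. If monotonicity holds and $p$ has a nonsingular covariance matrix, then $k=1$.

Part (b) covers the family from which TCZ draw strata proportions in their simulations. All proofs are in the Appendix.

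## 3 Design and analysis of vaccine efficacy studies

We now fix an incidence bound $\pi\in(0,1/2]$, a bound $B\ge2$, and a level $\alpha\in(0,1/2)$. Let $\mathcal M$ be the class of models in which

- all attack rates, $f_S$ and $f_Y$ are at most $\pi$;
- $\rho_S,\rho_Y\ge1/B$ and $\gamma\le B$;
- equation (3) has a solution with $\max|c_{z,a}|\le B$.

The last condition limits how weak the covariate can be. An interval is *honest* if it covers $\mathrm{VE}_I$ with probability at least $1-\alpha$ under every model in $\mathcal M$. No constant in our rates depends on $\pi$, so the results cover rare infections.

The design enters through
$$\omega_{rd}=\mathbb 1(n_r>d)\min(1,n_r\pi)^{d+1},\qquad \mathcal N_d=\sum_r\omega_{rd}.$$
When attack rates are comparable to $\pi$, $\mathcal N_d$ is comparable to the expected number of sites with more than $d$ infections.

### 3.1 Interval estimation

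A *monomial* $g$ of degree $d$ is specified by a level $w$ and arms $z_1\le\dots\le z_d$. Its value is $\mathbb 1(W=w)\prod_l(p_{z_l}/\pi)$. There are $q_d=N_w\binom{d+m-1}{d}$ of them.

At a site with $n_r>d$, let $T_{rg}(\eta)$ be the average of
$$\mathbb 1(W_r=w)\,\frac{e_{i_0}(\eta)}{\pi}\prod_{l=1}^d\frac{m\,\mathbb 1(Z_{i_l}=z_l)\tilde S_{i_l}}{\pi}$$
over ordered tuples $(i_0,\dots,i_d)$ of distinct participants. Put $\bar T_g=\sum_r\omega_{rd}T_{rg}/\mathcal N_d$.

Let $\mathcal B$ be the polytope of all $\eta$ with $0\le\gamma'\le B$, $\max|c_{z,a}|\le B$ and $|c_0|\le B\pi$. Call $\eta\in\mathcal B$ *accepted* if
$$|\bar T_g(\eta)|\le C_d\Big(\frac{2^{d+1}q_d}{\alpha\,\mathcal N_d}\Big)^{1/2},\qquad C_d=B\{25m^2(d+2)\}^{(d+1)/2},\tag{6}$$
for every $d$ with $\mathcal N_d>0$ and every monomial $g$ of degree $d$. Define
$$\mathrm{CI}=\{1-\gamma':\eta\text{ is accepted}\}.$$
This inverts a test in the manner of Anderson and Rubin (1949). Its endpoints solve two linear programs, and it requires no knowledge of the order.

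To describe its length, we separate the shape of the site population from its overall incidence.

**Definition 3.1 (Profile).** A profile is a distribution $G$ of $(W,\vartheta,b)$, where $\vartheta=(\vartheta_u)_{u\ne\mathbf 0}\geq 0$ and $b\in[0,1]$. A model has profile $G$ if its sites can be generated by drawing $(W,\vartheta,b)\sim G$ and then drawing $F$ so that
$$\theta_u=\pi\vartheta_u\quad(u\ne\mathbf 0),\qquad E[\psi_1\mid W,\vartheta,b]=b\,\theta_{\mathbf 1}.$$
The profile is *$\delta$-regular* if every level of $W$ has probability at least $\delta$ and, almost surely,
$$\textstyle\sum_u\vartheta_u\le1,\qquad \vartheta_{\mathbf 1}\ge\delta,\qquad \delta\le b\le1-\delta.$$
It is *regular* if this holds for some $\delta>0$.

Regularity allows discordant strata to be empty. The order of a model depends only on its profile.

Define $\phi\in\mathbb R^{2^m}$, indexed by strata, by $\phi_{\mathbf 0}=1$, $\phi_u=\vartheta_u$ for $u\in\mathcal D$, and $\phi_{\mathbf 1}=b\vartheta_{\mathbf 1}$. Let $M_d$ be the matrix with one column $E_G[\phi g]$ for each monomial $g$ of degree $d$. Set
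$$\mathcal I_K=I+\sum_{d<K}\mathcal N_dM_dM_d^{\mathsf T},\qquad R_K(G)=\{(\mathcal I_K^{-1})_{\mathbf 1\mathbf 1}\}^{1/2}.$$

All constants below may depend on $m,N_a,N_w,B$ and $\alpha$. Any further dependence is stated.

**Theorem 3.1.** For all site sizes, $\mathrm{CI}$ is honest. For every $K\geq1$ there is a constant $C$, depending on $K$, such that every model in $\mathcal M$ with profile $G$ satisfies
$$E[\operatorname{length}(\mathrm{CI})]\le C\,R_K(G).$$

### 3.2 Optimal precision and trial design

Let $L(G)$ be the infimum, over honest intervals, of the largest expected length among models in $\mathcal M$ with profile $G$. The competing intervals may be tailored to $G$. We write $\asymp$ for equality up to constant factors.

**Theorem 3.2.** Let $N_a\ge2^m-2$, let $B$ exceed a constant $B_0(m)$, and let $G$ be $\delta$-regular.

(i) If $G$ has order $k$, then over all designs
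$$L(G)\asymp(1+\mathcal N_k)^{-1/2},$$
with constants depending on $G$ and with $\mathcal N_\infty=0$.

(ii) Over all designs with $\max_rn_r\le K$,
$$L(G)\asymp R_K(G),$$
with constants depending on $K$ and $\delta$ but not otherwise on $G$.

(iii) If $\max_rn_r\le k$, some model with profile $G$ has the same observed distribution as another model in $\mathcal M$ with a different $\mathrm{VE}_I$.

The interval $\mathrm{CI}$ attains the rates in (i) and (ii).

By part (i), the effective sample size is the number of sites with at least $k+1$ infections. In particular, a bounded number of sites cannot give uniformly shrinking intervals, however large the sites are. Part (ii) describes weak identification, since it remains valid as the matrices $M_d$ approach lower rank.

**Corollary 3.3 (Site size).** Under the conditions of Theorem 3.2, $\mathrm{VE}_I$ is identifiable in every model with profile $G$ if and only if $\max_rn_r>k$. On a set of regular profiles that is open and dense in total variation,
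$$k=\min\Big\{d:\ N_w\binom{d+m}{m}\ge2^m\Big\}.\tag{7}$$

**Corollary 3.4 (Number of sites).** Under the same conditions, let $k$ be finite and let the total enrollment be $N$. The least value of $L(G)$ over all designs is of order $(1+N\pi)^{-1/2}$. Sites of size $\max(k+1,\lceil1/\pi\rceil)$ attain this rate. For sites of equal size $n>k$,
$$\mathcal N_k=N\pi\,\min\{(n\pi)^k,\ (n\pi)^{-1}\}.\tag{8}$$

Equation (8) quantifies, for heterogeneous sites, the trade-off raised by TCZ. When $n\pi$ is small, few sites have enough infections to supply both a residual and its instruments. When $n\pi$ is large, there are too few sites to average out the heterogeneity. Between these extremes, the rate is the inverse square root of the total number of infections.

#### 3.2.1 Two-arm trial

Without site descriptors, the generic order is $2$. Three participants per site therefore guarantee identification, and two do not.

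With a binary covariate, the instruments corresponding to $1,p_1,p_2,p_1p_2$ give four linear equations in the four unknowns of (4). In the Dirichlet case of Proposition 2.7(b), this system is nonsingular. For a fixed site size $n\geq3$, the solution of its sample version is then asymptotically normal as $N_r\to\infty$, by the central limit theorem and the delta method.

When monotonicity happens to hold, as in Proposition 2.7(c), the order drops to $1$. The interval then attains the faster rate $(1+\mathcal N_1)^{-1/2}$ without assuming monotonicity.

#### 3.2.2 Trials with three or more arms

Without site descriptors, (7) gives minimal site sizes of $3,4,4,4$ for $m=3,4,5,6$ arms. Since $\binom{2m}{m}\ge2^m$, the generic requirement never exceeds $m+1$ participants, although there are $2^m$ strata. Descriptors can lower it further. With three arms and a generic binary descriptor, pairs suffice.

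## 4 Discussion

A multi-center trial can identify vaccine efficacy in the always-infected stratum even when no two sites share the same covariate distributions, outcome risks or efficacy. It is enough that these differences satisfy Assumption 2.3, that the covariate is relevant, and that the sites are larger than the order. The order also determines the attainable precision. The same analysis applies to risk ratios among always-survivors, with survival in the role of infection.

### 4.1 Limitations and extensions

Assumption 2.3 is substantive. It can fail if an unadjusted site characteristic, such as age structure, affects both attack rates and severity. Assumption 2.1 excludes informative site sizes and interference. Without descriptors, generic identification uses nonlinear functions of the attack rates. That information may be weak in practice, and $R_K(G)$ measures how weak.

We identify a ratio in the always-infected stratum. Under their stronger assumptions, TCZ also recover the strata proportions and effects in other strata. Averaging our ratio over adjustment covariates would need further weights, unless it is constant across them.

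The lower bounds concern the class $\mathcal M$. Known specificity, independent measurement errors, or a known small bound on heterogeneity could permit smaller sites or shorter intervals. Finally, the constants in (6) are conservative. We have not determined the optimal constants or studied numerical performance.

## Appendix

### A Notation and definitions

We write $\bar p=p/\pi$, and $\tilde p_z=f_S+\rho_Sp_z$ for the test-positive rates. The symbol $|x|$ is the Euclidean norm, and $C$ is a constant that may change between lines. Note that $\mathcal N_d$ is nonincreasing in $d$, and that
$$R_K(G)=\max\{x_{\mathbf 1}:\ x^{\mathsf T}\mathcal I_Kx\le1\}.\tag{9}$$

### B Moment properties related to VE

**Proof of Lemma 2.5.** The columns of $c$ sum to zero. Hence the false-positive term and the strata $\mathbf 0$ and $\mathbf 1$ drop out of the following expectation:
$$E[m\,c_{Z,A}\tilde S\mid F,W]=\rho_S\sum_{u\in\mathcal D}\sum_aF(U=u,A=a)\sum_zu_zc_{z,a}.$$
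Also,
$$E[m\mathbb 1(Z=z)\tilde Y\mid F,W]=f_Y+\rho_Y\Big\{\psi_z+\sum_{u\in\mathcal D}F(U=u,Y(z)=1)\Big\}.$$
By Assumption 2.3, every $\eta$ satisfies
$$\begin{aligned}E[e(\eta)\mid V]={}&\rho_Y(\gamma-\gamma')E[\psi_1\mid V]+\{(1-\gamma')f_Y-c_0\}\\&+\sum_{u\in\mathcal D}\{\rho_Y(\beta_{2u}-\gamma'\beta_{1u})-\rho_Su^{\mathsf T}c\mu_u\}E[\theta_u\mid V].\end{aligned}\tag{10}$$

The quantity $u^{\mathsf T}c\mu_u$ is the inner product of $c$ with $(u-\bar u\mathbf 1)\mu_u^{\mathsf T}$. These matrices have zero column sums and are linearly independent, so (3) is solvable. At $\eta^*$, every term of (10) vanishes. ∎

**Lemma B.1 (Variance).** For every model in $\mathcal M$, every $\eta\in\mathcal B$ and every monomial $g$ of degree $d$ with $\mathcal N_d>0$, we have $\operatorname{Var}\bar T_g(\eta)\le C_d^2/\mathcal N_d$.

**Proof.** Put $t=d+1$ and $h_i=\tilde S_i+\tilde Y_i+\pi$. Then $h_i\le3$. Given the site, $h_i$ has mean at most $5\pi$ and second moment at most $15\pi$. Each term of $T_{rg}$ is bounded in absolute value by $B(m/\pi)^t\prod_{l=0}^dh_{i_l}$.

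If two tuples share exactly $s$ participants, the expected absolute product of their terms is at most
$$B^2(m/\pi)^{2t}(5\pi)^{2t-2s}(15\pi)^s\le B^2(5m)^{2t}\pi^{-s}.$$
The fraction of pairs of tuples sharing $s$ participants is at most $\binom ts(t/n_r)^s$. Summing over $s$,
$$E[T_{rg}^2]\le B^2(5m)^{2t}\Big(1+\frac{t}{n_r\pi}\Big)^t\le\frac{C_d^2}{\omega_{rd}}.$$
The result follows from the independence of the sites. ∎

### C Least favorable models

**Lemma C.1.** Under the conditions of Theorem 3.2 there is $\epsilon_0>0$, depending only on $m,N_a,\delta$, with the following property. For each $x\in\mathbb R^{2^m}$ with $|x|\le\epsilon_0$ there are models $P_0,P_x\in\mathcal M$ such that $P_0$ has profile $G$ and their efficacies differ by $|x_{\mathbf 1}|$. For every $K\ge0$, the $\chi^2$ divergence of $P_x$ from $P_0$ for the data from site $r$ satisfies
$$\chi_r^2\le C\Big\{\sum_{d<K}\omega_{rd}|M_d^{\mathsf T}x|^2+\omega_{rK}|x|^2\Big\},\tag{11}$$
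where $C$ depends on $K$ and $\delta$.

**Proof.** We first build a process $Q_x$ that is close to $P_0$ but may violate (2). We then change its latent structure, leaving its observed distribution intact, so that (2) holds.

*Step 1: construction of $P_0$ and $Q_x$.* Draw $(W,\vartheta,b)\sim G$ and set $\theta_u=\pi\vartheta_u$ for $u\ne\mathbf 0$. Note that $\delta\le\bar p_z\le1$ and $\delta\le1/2$. Draw a site type $\tau\in\{-1,0,1\}$ with conditional probabilities
$$P(\tau=0)=1-\delta,\qquad P(\tau=\pm1)=\frac\delta2\pm\ell,\qquad \ell=\frac{4\,x^{\mathsf T}\phi}{\delta\,\bar p_2}.$$
These are valid probabilities when $\epsilon_0$ is small.

The covariate is uniform in every stratum, with one exception. When $\tau=0$, each discordant stratum is concentrated on its own level of $A$, which is possible because $N_a\ge2^m-2$.

Given the site and $U$, outcomes are independent of $A$. The risk given infection is $1/4$ in arm 2 and $1/2$ in all other arms, with three exceptions.

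- If $\tau=\pm1$, the always-infected risk in arm 2 is $1/4+\tau\delta p_2/(8\theta_{\mathbf 1})$, which lies in $[1/8,3/8]$.
- If $\tau=0$, the always-infected risks in arms 1 and 2 are $b^*$ and $b^*/2$. Here $b^*=(b-\delta/2)/(1-\delta)$ lies in $[\delta/2,1-\delta/2]$.
- If $\tau=0$ and $v\in\mathcal D$ has $v_1=v_2=1$, its risk in arm 2 is $1/4+\sigma_v/8$. Here $\sigma_v=1$ if $x_{\mathbf 1-v}\ge0$, and $\sigma_v=-1$ otherwise.

Take $f_S=0$, $f_Y=\pi/2$ and $\rho_S=\rho_Y=1/2$, with independent errors. This defines $Q_x$. Let $P_0$ be the same process with $\ell$ replaced by zero.

Both processes satisfy (1), even conditionally on $(W,\vartheta,b)$. Indeed, $P(\tau=0)$ is constant, and the discordant strata behave identically at $\tau=1$ and $\tau=-1$. Under $Q_x$,
$$E[\psi_1\mid W,\vartheta,b]=b\theta_{\mathbf 1},\qquad E[\psi_2\mid W,\vartheta,b]=\tfrac12b\theta_{\mathbf 1}+\pi x^{\mathsf T}\phi .$$
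Under $P_0$ the last term is absent. Thus $P_0$ has profile $G$ and satisfies (2) with ratio $1/2$. Put $\gamma=1/2+x_{\mathbf 1}$. Then $Q_x$ satisfies
$$E[\psi_2-\gamma\psi_1\mid W,\vartheta,b]=\pi x_{\mathbf 0}+\sum_{u\in\mathcal D}x_u\theta_u.\tag{12}$$

*Step 2: construction of $P_x$.* We remove the right side of (12) by three changes, applied in order at every site. It suffices to specify the distribution of $(U,A,Y(z))$ for each $z$, since the $Y(z)$ may be taken independent given $(U,A)$.

(a) Let $u\in\mathcal D$ have $(u_1,u_2)\ne(0,0)$. If $u_2=1$, take $z=2$ and $s=x_u$. Otherwise take $z=1$ and $s=-x_u/\gamma$. Raise the arm-$z$ risk in stratum $u$ by $s$. For each $a$, lower $F(U=\mathbf 1,A=a,Y(z)=1)$ by $sF(U=u,A=a)$, holding the distribution of $(U,A)$ fixed.

This preserves the distribution of $(A,S(z),Y(z))$ and subtracts $x_u\theta_u$ from $\psi_2-\gamma\psi_1$.

(b) Let $u\in\mathcal D$ have $u_1=u_2=0$, and put $v=\mathbf 1-u$. After (a), we have $\beta_{1v}=1/2$ and
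$$\beta_{2v}-\gamma/2=(1-\delta)\sigma_v/8+x_v-x_{\mathbf 1}/2 .$$
For small $\epsilon_0$, the number $s=x_u/(\beta_{2v}-\gamma/2)$ is therefore nonnegative and at most $C|x|$.

Remove mass $s\theta_u$ from each of the strata $\mathbf 0$ and $\mathbf 1$, and add mass $s\theta_u$ to each of $u$ and $v$. Give all four pieces the covariate distribution $\mu_v$. Where infected, give them risk $\beta_{2v}$ in arm 2 and $1/2$ in other arms.

In each arm, exactly one removed piece and one added piece is infected. So every distribution of $(A,S(z),Y(z))$ is preserved. The change subtracts $x_u\theta_u$ from $\psi_2-\gamma\psi_1$. It replaces $\mu_u$ by $(\mu_u+s\mu_v)/(1+s)$ and leaves $\mu_v,\beta_{1v},\beta_{2v}$ unchanged.

(c) Put $s=x_{\mathbf 0}/(1-\gamma)$. Raise $f_Y$ by $s\pi/2$. For all $z$ and $a$, lower $F(U=\mathbf 1,A=a,Y(z)=1)$ by $s\pi F(A=a)$, again holding the distribution of $(U,A)$ fixed. This subtracts $\pi x_{\mathbf 0}$ from $\psi_2-\gamma\psi_1$. It preserves the distributions of $(A,\tilde S)$ and of $(A,\tilde Y)$ in every arm.

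The probability of $\{A=a,\tilde S=1,\tilde Y=1\}$ in arm $z$ changes by at most $C\pi|x|$. We restore it by making the two errors correlated among participants with $Z=z$, $A=a$ and $Y=1$. Within arm $z$, this group has probability at least $\pi/C$. Both of its measurements have success probabilities bounded away from 0 and 1. The required covariance is at most $C|x|$ in absolute value, so it is feasible.

In $Q_x$, every cell $\{U=\mathbf 1,A=a,Y(z)=y\}$ has mass at least $\pi\delta^2/(4N_a)$. Every cell $\{U=\mathbf 0,A=a\}$ has mass at least $1/(2N_a)$. The changes move at most $C\pi|x|$ mass, so all probabilities remain valid for small $\epsilon_0$.

Call the result $P_x$. It has the same attack rates and observed distribution as $Q_x$. It satisfies Assumption 2.2 and (1), and it satisfies (2) with ratio $\gamma$.

In $P_0$, the matrix with columns $\mu_u$ consists of distinct columns of $(1-\delta)I+\delta N_a^{-1}\mathbf 1\mathbf 1^{\mathsf T}$. Its least singular value is therefore at least $1/2$. In $P_x$ it is at least $1/4$ for small $\epsilon_0$. Hence Assumption 2.4 holds, and (3) has a solution bounded in terms of $m$. Both models lie in $\mathcal M$ when $B\geq B_0(m)$.

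*Step 3: the divergence.* It suffices to compare $Q_x$ with $P_0$ at a site of size $n=n_r$. Let $H=(W,(Z_i,S_i)_{i\le n})$, and let $\mathcal E$ be the event that someone in arm 2 is infected.

Sites with $\tau=0$ contribute equally to both distributions. When $\tau=\pm1$, the covariate is independent noise. The overall risk among the infected is then $1/4+\tau\delta/8$ in arm 2 and $1/2$ elsewhere. Given $(H,\tau)$, the data therefore do not depend on $(\vartheta,b)$, and they depend on the sign of $\tau$ only on $\mathcal E$.

Reveal $H$ and whether $\tau=0$, and on $\mathcal E$ also reveal $\tau$. The data processing inequality gives
$$\chi_r^2\le\frac4\delta\,E\big[\mathbb 1_{\mathcal E}\,E[\ell\mid H]^2\big].\tag{13}$$

Put $\lambda=n\pi$. If $\lambda>K+1$, then $\omega_{rK}=1$, and (11) follows from $|\ell|\le C|x|$. So suppose $\lambda\le K+1$, which implies $\lambda\le C\min(1,\lambda)$.

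Let $j$ be the number of infections. The event $j>K$ has probability at most $\mathbb 1(n>K)\lambda^{K+1}$. It contributes at most $C\omega_{rK}|x|^2$ to (13).

Now fix $H\in\mathcal E$ with $1\le j\le K$, and put
$$\Lambda=\prod_{i:S_i=1}\bar p_{Z_i}\prod_{i:S_i=0}(1-\pi\bar p_{Z_i}).$$
By Bayes' rule,
$$E[\ell\mid H]=\frac4\delta\,\frac{E_G[x^{\mathsf T}\phi\,\Lambda/\bar p_2\mid W]}{E_G[\Lambda\mid W]}.$$
The denominator is at least $\delta^K(1-\pi)^n\ge\delta^K4^{-(K+1)}$.

Because $\mathcal E$ occurs, $\Lambda/\bar p_2$ is a polynomial in $\bar p$ with degrees between $j-1$ and $n-1$. The absolute values of its degree-$d$ coefficients sum to at most $\lambda^{d-j+1}/(d-j+1)!$. For a monomial $g$ of degree $d$, the quantity $|E[x^{\mathsf T}\phi\,g]|$ is at most $|M_d^{\mathsf T}x|$ and also at most $C|x|$. Since each level of $W$ has probability at least $\delta$,
$$|E[\ell\mid H]|\le C\Big\{\sum_{d=j-1}^{K-1}\mathbb 1(n>d)\lambda^{d-j+1}|M_d^{\mathsf T}x|+\mathbb 1(n>K)\lambda^{K-j+1}|x|\Big\}.$$

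The probability of $j$ infections is at most $\lambda^j$. For $j-1\le d\le K$,
$$\lambda^j\lambda^{2(d-j+1)}\le C\min(1,\lambda)^{d+1}.$$
Squaring the bound on $E[\ell\mid H]$ and summing over $j$ proves (11). ∎

### D Main results

**Proof of Theorem 2.6.** Participants are independent given the site. The left side of (5) therefore equals
$$m^{-d}E\Big[\mathbb 1(W=w)\,E[e(\eta)\mid V]\prod_l\tilde p_{z_l}\Big].$$
By Lemma 2.5, $\eta^*$ is a solution.

Since $\rho_S\ne0$, polynomials of degree at most $k$ in $\tilde p$ and in $p$ form the same space. Any solution thus satisfies $E[g\,e(\eta)]=0$ for the polynomial $g$ of Definition 2.2. By (10), this says $\rho_Y(\gamma-\gamma')E[g\psi_1]=0$, so $\gamma'=\gamma$.

Any other model with the same observed distribution supplies a solution of (5) through its own $\eta^*$. It therefore has the same $\gamma$. ∎

**Proof of Proposition 2.7.** (a) Covariate and causal homogeneity give (1), (2) and $\psi_1=b\theta_{\mathbf 1}$ for a constant $b>0$. The rank conditions of TCZ say that any $2^m-1$ of the stratum-specific covariate distributions are linearly independent, and that the centers' strata proportions span $\mathbb R^{2^m}$.

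The first condition implies Assumption 2.4. The second gives a function $g(W)$ with $E[g\theta_{\mathbf 1}]=1$, $E[g\theta_{\mathbf 0}]=-1$ and $E[g\theta_u]=0$ for $u\in\mathcal D$. Summing over strata gives $Eg=0$. Hence $k=0$.

(b) Let $\bar\theta=E\theta$. By Blackwell and MacQueen (1973), finitely many draws from a Dirichlet $\theta$ can be generated as follows. Choose a random partition of their indices, and give each block an independent value drawn from $\bar\theta$. The partition with one block has positive probability.

Apply this to draws indexed by $\{0\}\cup T$, where $T\subseteq\{1,\dots,m\}$. Conditioning on the block that contains $0$, we obtain for every $x\in\mathbb R^{2^m}$
$$E\Big[x^{\mathsf T}\theta\prod_{z\in T}p_z\Big]=\sum_{T'\subseteq T}\kappa_{T,T'}\sum_u\bar\theta_ux_u\prod_{z\in T'}u_z,\qquad\kappa_{T,T}>0.$$
If the left side vanishes for every $T$, induction on $|T|$ shows that every inner sum vanishes. The products $\prod_{z\in T}u_z$ span all functions on $\{0,1\}^m$, so $x=0$.

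Thus $g\mapsto E[g\theta]$ maps the multilinear polynomials onto $\mathbb R^{2^m}$, and we can choose $g$ as in (a). For two arms and binary $A$, the three groups of coefficients in (10) form an invertible affine function of $\eta$. This gives the nonsingularity used in Section 3.2.1.

(c) Here $\theta_{\mathbf 1}=p_2$, and the only nonempty discordant stratum has proportion $p_1-p_2$. Let $g$ be the residual from the linear regression of $p_2$ on $(1,p_1-p_2)$. Then $E[g\psi_1]=bE[g^2]>0$, so $k\le1$. A constant with mean zero vanishes, so $k\ne0$. ∎

**Proof of Theorem 3.1.** A model in $\mathcal M$ has some $\eta^*\in\mathcal B$, and $E\bar T_g(\eta^*)=0$ for every $g$. By Lemma B.1 and Chebyshev's inequality, $\eta^*$ violates (6) with probability at most $\sum_d\alpha2^{-d-1}\le\alpha$. This proves honesty.

For the length, define
$$\Xi=1+\sum_{d<K,\ \mathcal N_d>0}\ \sum_{\deg g=d}\mathcal N_d^{1/2}\sup_{\eta\in\mathcal B}|\bar T_g(\eta)-E\bar T_g(\eta)|.$$
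Each $\bar T_g$ is affine in $\eta$, so each supremum is attained at a vertex of $\mathcal B$. The number of vertices depends only on $m$ and $N_a$. Lemma B.1 gives $E\Xi\le C$.

Fix an accepted $\eta$. By (10), there is a vector $x$ with $|x|\le C$ and $x_{\mathbf 1}=\rho_Y(\gamma-\gamma')$ such that
$$E[g\,e(\eta)]/\pi=x^{\mathsf T}E[\phi g]$$
for every bounded function $g$ of $V$.

For $d<K$ with $\mathcal N_d>0$, acceptance implies $|E\bar T_g(\eta)|\le C\Xi\mathcal N_d^{-1/2}$. These expectations are the moments just displayed, for monomials in $\tilde p/\pi$. A monomial of degree $d$ in $\bar p$ is a combination of monomials of degree at most $d$ in $\tilde p/\pi$, with absolute coefficients summing to at most $(2B)^d$.

Since $\mathcal N_d$ is nonincreasing, $\mathcal N_d|M_d^{\mathsf T}x|^2\le C\Xi^2$ for all $d<K$. Hence $x^{\mathsf T}\mathcal I_Kx\le C\Xi^2$. By (9) and $\rho_Y\ge1/B$, every accepted $\eta$ has $|\gamma'-\gamma|\le C\Xi R_K(G)$. Taking expectations completes the proof. ∎

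**Proof of Theorem 3.2.** *Upper bounds.* The upper bound in (ii) is Theorem 3.1. For (i) with finite $k$, the polynomial $g$ of Definition 2.2 satisfies
$$x^{\mathsf T}E[\phi g]=x_{\mathbf 1}E[\phi_{\mathbf 1}g]\quad\text{for all }x,\qquad E[\phi_{\mathbf 1}g]\neq0.$$
Hence $|x_{\mathbf 1}|\le C\sum_{d\le k}|M_d^{\mathsf T}x|$, and so $(1+\mathcal N_k)x_{\mathbf 1}^2\le Cx^{\mathsf T}\mathcal I_{k+1}x$. Now apply (9) and Theorem 3.1. If $k=\infty$, use $\operatorname{length}(\mathrm{CI})\le B$.

*Lower bounds.* Take $P_0$ and $P_x$ from Lemma C.1. By independence of the sites, the divergence for the whole trial is at most $\exp(\sum_r\chi_r^2)-1$. If $\sum_r\chi_r^2$ is below a constant depending on $\alpha$, the total variation distance is at most $(1-2\alpha)/2$.

Under $P_0$, an honest interval then contains both efficacies with probability at least $(1-2\alpha)/2$. Therefore
$$L(G)\ge\tfrac12(1-2\alpha)|x_{\mathbf 1}|.\tag{14}$$

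For (ii), let $x$ be $\epsilon$ times the maximizer in (9). Then $|x|\le\epsilon$ and $x_{\mathbf 1}=\epsilon R_K(G)$. All $\omega_{rK}$ vanish, so (11) gives
$$\sum_r\chi_r^2\le Cx^{\mathsf T}\mathcal I_Kx\le C\epsilon^2.$$
A sufficiently small constant $\epsilon$ in (14) proves the bound.

For (i), consider the space of polynomials of degree less than $k$. By the definition of order, the functional $g\mapsto E[g\phi_{\mathbf 1}]$ vanishes on the common kernel of the finitely many functionals $g\mapsto E[g\phi_u]$, $u\ne\mathbf 1$. It is therefore a linear combination of them. This gives a vector $x^*$ with $x^*_{\mathbf 1}=1$ and $M_d^{\mathsf T}x^*=0$ for all $d<k$.

If $k$ is finite, take $K=k$ and $x=\epsilon(1+\mathcal N_k)^{-1/2}x^*$. Then $\sum_r\chi_r^2\le C\epsilon^2$, and (14) applies for small $\epsilon$.

Finally, suppose $\max_rn_r\le k$, which includes the case $k=\infty$. Take $K=\max_rn_r$ and $x=\epsilon_0x^*/|x^*|$. The right side of (11) is zero, so the two observed distributions coincide. This proves (iii) and the remaining case of (i). ∎

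**Proof of Corollary 3.3.** The first claim combines Theorem 2.6 with Theorem 3.2(iii).

Let $k^*$ be the right side of (7). Consider two minors of the matrix with entries $E_G[\phi_ug]$.

- The first uses all $2^m$ rows and any $2^m$ monomials of degree at most $k^*$. If it is nonzero, then $k\le k^*$.
- The second, needed only when $k^*>0$, uses all monomials of degree less than $k^*$ and equally many rows other than $\mathbf 1$. If it is nonzero, then $k\ge k^*$.

Each minor is nonzero for some distribution $G_1$. To see this for a minor of size $s$, give $G_1$ equal mass on $s$ points. Let the $i$th point have the level $w$ of the $i$th monomial. The minor equals $s^{-s}$ times the product of two determinants, one of the selected $\phi_u$ and one of the selected monomials, evaluated at these points.

Both determinants are nonzero polynomials in the points' coordinates $(\vartheta,b)$. For the first, the $\phi_u$ are linearly independent functions. For the second, the map $\vartheta\mapsto\bar p$ has full rank and distinct monomials are linearly independent. So both are nonzero at some points with $\vartheta>0$, $\sum_u\vartheta_u<1$ and $0<b<1$.

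For any regular $G$, the mixture $(1-t)G+tG_1$ is regular for $0<t<1$, and its minor is a nonzero polynomial in $t$. The regular profiles where the minor is nonzero are therefore dense. They form an open set by continuity. Intersecting the two open dense sets proves (7). ∎

**Proof of Corollary 3.4.** Every design has $\mathcal N_k\le\sum_rn_r\pi=N\pi$. The stated site size $n$ satisfies $n>k$ and $1\le n\pi\le k+2$. Using $\lfloor N/n\rfloor$ such sites gives
$$1+\mathcal N_k\ge\max\{1,\ N\pi/(k+2)\}.$$
Theorem 3.2(i) gives the rate, and (8) follows from the definition of $\mathcal N_k$. ∎
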